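# A Short Proof of the Teacher Interaction Bound for Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Walsh, Hewlett and Morrison that a KWIK-MBP agent which reports its expected utility needs demonstrations only to correct pessimistic mistakes. The proof differs from the original in two ways. First, we sort episodes by whether the teacher intervenes, which replaces six cases with two inequalities. Second, we keep the sign of each model error, so that one calculation serves both teacher and student. The resulting bound on demonstrations is explicit: it is linear in the number of pessimistic mistakes and in $1/\epsilon$, and logarithmic in $1/\delta$.

## 1 Introduction

A reinforcement learner can discover some parts of its environment cheaply, such as the success rate of an action. Other parts, such as a long conjunctive pre-condition, take exponentially many trials to find but only one demonstration to convey. Walsh, Hewlett and Morrison [1] gave a protocol that divides the work accordingly. The student announces the return it expects, and the teacher demonstrates only if that figure is too low. Their main result, Theorem 2 of [1], bounds the number of demonstrations in terms of the student's *pessimistic* mistakes alone, while keeping the student's own exploration polynomial.

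Their proof extends the Explore-Exploit-Explain Lemma of [2]. It divides that lemma's three outcomes into six cases according to the student's announced value, the student's true value and the teacher's value. It then tracks three properties through those cases, calling on the simulation lemma and a value-accuracy theorem from [3].

We look only at the first trajectory of each episode. If the teacher runs it, the model undervalues the policy being run. If the student runs it with a poor policy, the model overvalues the policy being run. A policy that is misvalued in either direction has a fair chance of meeting an error in that same direction, and "I don't know" predictions only err upward. Counting these meetings proves the theorem. Apart from the Bellman equation, the only tool is Markov's inequality in its maximal form.

## 2 Background

This section recalls the setting of [1] and makes explicit two conventions on which its analysis relies.

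### 2.1 MDPs and KWIK-MBP Learning

The environment is an MDP $\langle S,A,T,R,\gamma\rangle$ with $\gamma<1$ and mean rewards in $[-R_{max},R_{max}]$. The discounted value of a policy $\pi:S\to A$ is $V_\pi$, so $|V_\pi|\le V_{max}=R_{max}/(1-\gamma)$. A trajectory ends after $H$ steps or at a terminal state, which is known to have value $0$.

**Definition 1.** *On each adaptively chosen input, a learner outputs a prediction or $\perp$ ("I don't know"), and is then trained on a possibly noisy label. A prediction is* accurate *if it lies within a given tolerance of the label's mean, and is a* mistake *otherwise. The learner is* KWIK-MBP *if, with a prescribed confidence, it outputs only polynomially many $\perp$s and mistakes.*

The student has KWIK-MBP learners $L_R$ and $L_T$, which predict rewards in $[-R_{max},R_{max}]$ and next-state distributions. For a fixed $k\ge2$ we use the tolerances of [1], the second in $\ell_1$ distance:

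$$\epsilon_R=\frac{\epsilon(1-\gamma)}{16k},\qquad \epsilon_T=\frac{\epsilon(1-\gamma)^2}{16k\gamma V_{max}}.$$

Each learner is run with failure probability $\delta/4$. We write $K$ and $M$ for their combined bounds on $\perp$s and on mistakes.

The student's *model* $(\hat T,\hat R)$ consists of the learners' predictions. A $\perp$ from $L_R$ is read as $R_{max}$, and a $\perp$ from $L_T$ as a move to a trap state that pays $R_{max}$ forever. The value of $\pi$ in the model is $U_\pi$. Thus $|U_\pi|\le V_{max}$, and $U_\pi=V_{max}$ at the trap.

### 2.2 Apprenticeship Learning with Value Communication

The teacher has a fixed policy $\pi_T$, which need not be optimal. The subscripts $T$ and $A$ on a value refer to $\pi_T$ and to the student's policy $\pi_A$.

> **Algorithm 1** (the KWIK-MBP-Agent of [1]). In each episode, given an arbitrary start state $s_0$:
>
> 1. The student computes an optimal policy $\pi_A$ for its model and announces $U_A(s_0)$.
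> 2. If $U_A(s_0)<V_T(s_0)-\frac{k-1}{k}\epsilon$, the teacher supplies a *trace*, a trajectory of $\pi_T$ from $s_0$, and the learners are trained on it.
> 3. The student runs from $s_0$. At each step it acts optimally for its current model and trains the learners on the outcome.

**Definition 2.** *An episode is* bad *if $V_A(s_0)<V_T(s_0)-\epsilon$. A* Teacher Interaction (TI) bound *is a bound on the number of traces which holds with probability $1-\delta$, together with a polynomial bound on the student's steps in bad episodes between traces and after the last one.*

The analysis in [1] treats $H$-step trajectories as evidence about discounted values, and it attaches a single model and a single policy $\pi_A$ to each episode. We state these conventions as follows.

**(a) The horizon is long enough.** Either every trajectory reaches a terminal state within $H$ steps, or $\gamma^HV_{max}\le\epsilon/(8k)$. The latter holds once $H\ge\frac1{1-\gamma}\ln\frac{8kV_{max}}{\epsilon}$.

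**(b) The announced model is the one tested.** At each state-action pair on an episode's first trajectory, the outputs scored against $K$ and $M$ are those used in line 1. If that trajectory is the student's, it follows $\pi_A$ at least until a $\perp$ or a mistake has been scored.

Section 4 shows that the theorem fails if either half of (b) is dropped, and that any KWIK-MBP learner can be made to satisfy (b).

## 3 Counting Demonstrations with Signed Errors

We first record how individual predictions move the value of a policy, and then prove the bound.

### 3.1 Separating Optimism from Pessimism

Fix a model and a policy $\pi$, and let $\Delta=V_\pi-U_\pi$. At a non-terminal state $s$ with $a=\pi(s)$, subtracting the two Bellman equations gives

$$\Delta(s)=e_R(s)+e_T(s)+\gamma\sum_{s'}T(s,a,s')\Delta(s'),\tag{1}$$

where the *signed errors* of the two learners are

$$e_R(s)=R(s,a)-\hat R(s,a),\qquad e_T(s)=\gamma\sum_{s'}\big(T(s,a,s')-\hat T(s,a,s')\big)U_\pi(s').$$

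An accurate prediction has signed error at most $\epsilon_R$ in absolute value, because $\gamma\epsilon_TV_{max}\le\epsilon_R$. A $\perp$ has signed error at most $0$, because no reward exceeds $R_{max}$ and no state is worth more than the trap. Therefore:

$$\text{an error above }\epsilon_R\text{ is a mistake, and an error below }-\epsilon_R\text{ is a mistake or a }\perp.\tag{2}$$

In [1], a mistake is called pessimistic when it causes some policy to be undervalued by more than $\epsilon/k$. By (1), the undervaluation $\Delta(s_0)$ is the expected discounted sum of the signed errors that $\pi$ meets, so its causes are the positive terms of that sum.

**Definition 3.** *A mistake at $(s,a)$ is* pessimistic *if there are $\pi$ and $s_0$ such that $U_\pi(s_0)<V_\pi(s_0)-\epsilon/k$, the policy $\pi$ can visit $(s,a)$ from $s_0$, and the mistake's signed error for $\pi$ is positive.*

Let $P$ be the number of pessimistic mistakes scored during the run. Whenever the learners meet their guarantees, $P\le M$.

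### 3.2 Theoretical Properties

The following is Theorem 2 of [1], with explicit polynomials.

**Theorem 1.** *With probability at least $1-\delta$, the number $N$ of traces given in Algorithm 1 and the number $N'$ of bad episodes without a trace satisfy*

$$N\le\frac{16V_{max}}{\epsilon}\Big(P+\ln\frac4\delta\Big),\qquad N'\le\frac{8kV_{max}}{\epsilon}\Big(K+M+\ln\frac4\delta\Big).$$

*The student thus takes at most $H(N+N')$ steps in bad episodes over the entire run. In particular, the algorithm has a TI bound polynomial in $\frac1\epsilon$, $\frac1\delta$, $\frac1{1-\gamma}$ and $P$.*

*Proof.* **A misvalued policy meets an error of the same sign.** Suppose that $\sigma\Delta(s_0)>g$ for a policy $\pi$, a sign $\sigma=\pm1$ and a gap $g\ge\epsilon/k$. *Flag* a state $s$ if $\sigma e_R(s)$ or $\sigma e_T(s)$ exceeds $\epsilon_R$. Let $q$ be the probability that a trajectory of $\pi$ from $s_0$ acts in a flagged state. Unroll (1) up to the first time $\tau\le H$ at which the trajectory ends or is in a flagged state:

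$$\sigma\Delta(s_0)=E\Big[\sum_{t<\tau}\gamma^t\,\sigma(e_R+e_T)(s_t)+\gamma^\tau\sigma\Delta(s_\tau)\Big].$$

The sum is at most $2\epsilon_R/(1-\gamma)=\epsilon/(8k)$. If the trajectory ends at $\tau$, the last term is at most $\epsilon/(4k)$, by (a). Otherwise, which has probability $q$, it is at most $2V_{max}$. Hence $g<\frac{3\epsilon}{8k}+2V_{max}q\le\frac g2+2V_{max}q$, and so

$$q>\frac{g}{4V_{max}}.\tag{3}$$

**The first policy to run is misvalued.** Condition on the history through line 1 of an episode, and evaluate all values at $s_0$. If a trace is given, then since $\pi_A$ is optimal in the model,

$$V_T-U_T\ \ge\ V_T-U_A\ >\ \tfrac{k-1}{k}\epsilon\ \ge\ \tfrac\epsilon2\ \ge\ \tfrac\epsilon k.$$

By (2) and (3) with $\sigma=1$ and $g=\epsilon/2$, the trace meets a pessimistic mistake with probability at least $p=\epsilon/(8V_{max})$.

If the episode is bad and no trace is given, then

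$$U_A-V_A\ >\ \big(V_T-\tfrac{k-1}{k}\epsilon\big)-(V_T-\epsilon)\ =\ \tfrac\epsilon k.$$

By (2) and (3) with $\sigma=-1$ and $g=\epsilon/k$, a trajectory of $\pi_A$ meets a mistake or a $\perp$ with probability at least $p=\epsilon/(4kV_{max})$. By (b), so does the student's actual trajectory.

**Counting.** Fix one of these two kinds of episode, with its value of $p$, and call the meeting just described a *hit*. Among the first $n$ episodes, let $N_n$ be the number of that kind and $X_n$ the number of those with a hit. An indicator $I$ with mean at least $p$ satisfies $E[e^{-I}]\le1-p(1-1/e)\le e^{-p/2}$. So $\exp(pN_n/2-X_n)$ is a nonnegative supermartingale that starts at $1$. By Markov's inequality at the first crossing time, the probability that it ever reaches $4/\delta$ is at most $\delta/4$. Outside that event,

$$N_n\le\frac2p\Big(X_n+\ln\frac4\delta\Big)\quad\text{for all }n.$$

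By (b), every hit is scored. Thus $X_n\le P$ for the first kind, and $X_n\le K+M$ for the second kind unless a learner fails. A union bound over the two kinds and the two learners completes the proof. $\square$

The proof never asks how well the student performs in an episode with a trace, nor how accurate its model is in a good episode without one. Those questions are the source of the additional cases in [1]. The signs also show directly why $K$ is absent from the bound on traces. An unsigned comparison of two MDPs says only that the trace is likely to meet some discrepancy, which could be a $\perp$, whereas (2) identifies it as a mistake.

## 4 Updating Within a Trajectory

This section explains convention (b) and is not used in the proof above. Definition 1 lets a learner change its predictions after any example, even one that it predicted correctly. Such a learner could show one model to the teacher and be tested on another.

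**Example 1.** *Let $\gamma=\frac12$, $\epsilon=\frac14$ and $H=2$. The start state $s_0$ leads to $s_1$ with reward $0$. At $s_1$, three actions end the episode with deterministic rewards $(1,0,0)$. The teacher takes the first, so $V_T(s_0)=\frac12$. All predictions are exact except for these three rewards. For them, $L_R$ predicts a vector $u$ if its latest example came from $s_0$, and a vector $v$ otherwise. After its first scored mistake it becomes exact, so it is KWIK-MBP with $K=0$ and $M=1$.*

*Take $u=(1,0,0)$ and $v=(0,0,0)$, and score the prediction held at the moment of each update. No mistake is ever scored, yet the student always announces $0$ and receives a trace in every episode.*

*Take instead $u=(-1,-1,0)$ and $v=(-1,1,0)$. The student plans on the second action, announces $\frac12$ and gets no trace. It then replans and takes the third action, on which both $u$ and $v$ are exact. No mistake is scored under either scoring rule, and every episode is bad.*

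Each half of (b) is therefore needed. Requiring it does not reduce the range of learnable domains, by a standard device from learning with delayed feedback [4, 5].

**Remark 1.** *Any KWIK-MBP learners can be converted into learners for which Algorithm 1 satisfies (b). The bounds become $HK$ and $HM$, with $K$ and $M$ now evaluated at failure probability $\delta/(4H)$.*

To see this, add to the state a step counter capped at $H$, which leaves the teacher's value unchanged. Run $H$ copies of each learner, where copy $t\in\{0,\dots,H-1\}$ predicts and is trained only at counter $t$. At counter $H$, from which no example ever comes, output $\perp$. Each copy sees a legitimate adaptive input sequence, so a union bound gives $HK$ and $HM$.

At step $t$ of an episode's first trajectory, copies $t,\dots,H-1$ have not been touched since line 1. The output scored is therefore the announced one. The optimal action at step $t$ depends only on those same copies, so with a fixed tie-breaking rule, replanning returns the action of $\pi_A$.

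## 5 Related Work and Conclusions

The algorithm, the TI criterion and the theorem are due to Walsh, Hewlett and Morrison [1], whose proof is the only earlier one we know. They also observed that $\perp$ predictions cannot be pessimistic. The comparison $U_T\le U_A$ is central to their argument, and the idea behind it goes back to the apprenticeship analyses of [6] and [2].

Our tools are standard. Identity (1) underlies the simulation lemma, and stopping at the first poorly modeled state is the escape argument of the PAC-MDP literature [7, 8, 9]. Inequality (3) is a one-sided form of that argument, and the counting step is the usual exponential-moment method. Testing an optimistic value estimate by running its policy also drives OLIVE [10], and Foster and Rakhlin [11, Remark 6.2] note that optimism is needed only at the initial state. In Algorithm 1, the teacher's silence certifies approximate optimism of this kind relative to $\pi_T$. Amortila et al. [12] also combine exploration with few expert queries, in a different setting with linear values and resets.

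Our contribution is the arrangement of these tools. Once episodes are sorted by who runs first and errors by their sign, demonstration and exploration become the two signs of a single estimate. That estimate charges traces to pessimistic mistakes and all remaining bad episodes to the learners' overall budget.
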